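# Lowering the Errors-in-Variables Floor in Nonlinear Network Estimation Can Take Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small-gain guarantees for joint state and topology estimation of nonlinear networks stop at an errors-in-variables floor. The floor is proportional to the total sensor noise level $\sigma_v$ and does not decrease with the record length $T$. We determine how far it can be lowered in the worst case when every state is measured, the noises are Gaussian, and only the edge weights are unknown. Fix any bound $L>1$ on the Lipschitz constant of the $n$-dimensional node dynamics. For isotropic noises whose sensor-to-process ratio is a sufficiently large constant, we construct perfectly excited networks on which every estimator has worst-case error of order at least $\sigma_v$ until $T$ is exponential in $n$. We then allow any process covariance, possibly singular, that does not exceed the isotropic sensor covariance. For $n\ge5$, the minimax error over excited networks with bounded Lipschitz interactions and boundedly many candidate edges per node has order $\sigma_v\min\{1,\sqrt{n/\log T}\}$, uniformly in the number of nodes. The lower bounds use node dynamics that store one bit in a continually refreshed secret sharing. A reversed heat flow protects the bit from isotropic process noise.

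## I. Introduction

Power grids, gene circuits and vehicle platoons are monitored through noisy sensors. Their interaction graphs must often be inferred from the same measurements that track their states. If the coupling is linear in the edge weights and the states are known exactly, topology inference is a linear regression. With noisy sensors, the regression is evaluated at estimated states and becomes an errors-in-variables problem [3].

Peng, Zhu, Shen and Zhu [1] analyzed the resulting loop of a filter and a regression for Lipschitz networks. Under full sensing, their small-gain theorem bounds the ultimate topology error by $c_e\sigma_v/\sqrt\mu$. Here $c_e$ is a Lipschitz constant, $\mu$ is the excitation level, and $\sigma_v^2$ is the trace of the sensor covariance. They make no consistency claim at a fixed noise level, and they propose instrumental variables or smoothing to correct the bias. A later closed-loop analysis [2] treats linear diffusion with a learned noise law. Neither work decides whether the floor belongs to the algorithm or to the problem.

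Existing positive results point to the algorithm. With exact states, linearly parameterized nonlinear systems can be identified at the rate $T^{-1/2}$ under excitation [4], and stable linear Gaussian systems retain this rate under sensor noise [5]. For a fixed hidden Markov model, maximum likelihood is consistent under weak conditions [6]. Butucea and Taupin [7] and Dedecker, Samson and Taupin [8] obtained consistent deconvolution estimators for scalar nonlinear regression and autoregression. These two papers are the closest statistical work. They prove upper bounds, which can be logarithmic for Gaussian errors, with an unknown design or innovation law.

Known negative results have other causes. The lower bounds of Fan and Truong [9] concern an unknown regression function, and that of Mhammedi et al. [10] concerns an unknown observation map. Tsiamis and Pappas [11] showed that linear systems can need exponentially many samples when degenerate process noise leaves them poorly excited. We know of no earlier exponential lower bound for a linearly entering parameter of a known Lipschitz system with perfect excitation, full sensing and isotropic Gaussian noises of comparable size.

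Such a bound must overcome three difficulties.

- **(D1) Averaging.** A persistent bias has to be stored in the state, and the whole state is measured again at every step.
- **(D2) Visible randomness.** The process noise that could disguise the stored information also enters measured coordinates.
- **(D3) Restoration.** Isotropic noise erodes what is stored. Rounding to a codeword is discontinuous, whereas the dynamics must have a Lipschitz constant close to one in every dimension.

We store a bit in a coset of a subtorus, following the coset coding of Ozarow and Wyner [12], and refresh its shares at every step (D1). The refresh uses the checks of an expander code [13], so that it tolerates partly exposed randomness (D2). Refreshing, its implementation on expanders, and the reduction of noise to erasures come from leakage-resilient cryptography [14]–[16]. For (D3) we use the heat-flow transport of Kim and Milman [17], [18]. The contributions are as follows.

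- **Persistence of the floor.** For every $L>1$ and isotropic Gaussian noises with a sufficiently large fixed ratio, there are networks on which the bound of [1] is optimal up to a constant for $T\le e^{cn}$ (Theorem V.1).
- **Exact rate.** For $L>1$, $n\ge5$ and possibly singular process noise, the minimax error over the class of Section III has order $\sigma_v\min\{1,\sqrt{n/\log T}\}$ (Corollary VI.2). The upper bound adapts [7], [8]; its matching lower bound is the main new part.
- **Role of the assumptions.** If only noise variances are known, the bound of [1] is optimal within the factor $\pi$ even for infinite records (Proposition V.4). For constant regressors, Gaussian noise and $L<1$, the floor disappears (Proposition VI.3).

Section II collects tools, and Section III states the problem. Section IV builds the systems that hide a bit. Sections V and VI give the lower and upper bounds, and Section VII concludes. All proofs are in the appendices.

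**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ the Frobenius norm, and $\|S\|_0$ the number of nonzero entries of $S$. We write $\|X\|_{L^2}\triangleq(\mathbb E\|X\|^2)^{1/2}$, $\mathbb T\triangleq\mathbb R/2\pi\mathbb Z$ and $\imath^2=-1$. The space $\mathbb C^d$ is identified with $\mathbb R^{2d}$. Products and exponentials of vectors are entrywise.

## II. Preliminaries

### A. Lower Bounds by Coupling

We use the following form of Assouad's lemma [19].

**Lemma II.1 (Hypercube bound).** *Let the laws of a record be indexed by $\omega\in\{0,1\}^p$. Let block $i$ of a parameter $\boldsymbol a$ take one of two values, at distance $2\delta_i$, according to $\omega_i$. Suppose that any two records whose indices differ in one coordinate can be coupled to coincide with probability at least $\theta$. Then every estimator satisfies*
$$\max_\omega\mathbb E\|\hat{\boldsymbol a}-\boldsymbol a\|^2\ge\theta\sum_i\delta_i^2 .$$

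*Proof.* See Appendix A.

### B. Gaussian Noise as Erasure

**Lemma II.2 (Mixture representations).**

*(i) Let $u$ be Gaussian with variance $V$, and let $4e^{-V/2}\le q\le1$. Then the law of $u$ modulo $2\pi$ is a mixture that gives weight $1-q$ to the uniform law on $\mathbb T$.*

*(ii) Let $A\ge0$, $v\sim\mathcal N(0,\sigma^2\mathbf I_2)$ and $q=\min\{1,2A/\sigma\}$. Then $Ae^{\imath\vartheta}+v$ has law $(1-q)P^0+qP^1_\vartheta$ for probability measures $P^0,P^1_\vartheta$, where $P^0$ does not depend on $\vartheta$.*

*Proof.* See Appendix A.

### C. Two Variance Inequalities

Both inequalities follow from [20]. If a probability density on a convex set is proportional to $e^{-V}$ and $V-\frac\kappa2\|\cdot\|^2$ is convex, with $\kappa>0$, then its covariance is at most $\mathbf I/\kappa$ (Brascamp–Lieb). If $w$ is Gaussian with covariance at most $\sigma^2\mathbf I$ and $\varphi$ is real and $\Lambda$-Lipschitz, then $\operatorname{Var}\varphi(w)\le\sigma^2\Lambda^2$ (Gaussian Poincaré).

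## III. Problem Formulation

### A. Network Model

We use the model of [1] with a static topology and full sensing. There are $p\ge2$ nodes with states in $\mathbb R^n$, and
$$x_{i,t+1}=f_i(x_{i,t})+\sum_{j\in\mathcal I_i}a_{ij}\,g(x_{i,t},x_{j,t})+w_{i,t},\qquad z_{i,t}=x_{i,t}+v_{i,t}.\tag{1}$$
The set $\mathcal I_i\not\ni i$ lists the candidate senders of node $i$. Their weights form the row $\boldsymbol a_i$, and $\boldsymbol a$ stacks the rows. The noises are independent over nodes and times, of each other, and of the initial state. Define
$$\mathbf U_i(x)\triangleq[g(x_i,x_j)]_{j\in\mathcal I_i},\qquad \mathbf G_i\triangleq\frac1T\sum_{t<T}\mathbf U_i(x_t)^\top\mathbf U_i(x_t).$$

**Assumption 1 (Model class).**

- (A1) *Regularity:* each $f_i$ is $L$-Lipschitz, $g$ is bounded by $B$ and $B$-Lipschitz, $|\mathcal I_i|\le\bar p$, and $|a_{ij}|\le1$.
- (A2) *Noise:* $v_{i,t}\sim\mathcal N(0,\sigma^2\mathbf I_n)$ and $w_{i,t}\sim\mathcal N(0,\mathbf Q_i)$, with $\mathbf Q_i\preceq\sigma^2\mathbf I_n$ and $0<\sigma\le n^{-1/2}$.
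- (A3) *Excitation:* $\mathbf G_i\succeq\mu\mathbf I$ almost surely, for all $i$ and all admissible weights.

As in [1], $\sigma_v^2\triangleq np\sigma^2$ is the trace of the sensor covariance. The restriction $\sigma\le n^{-1/2}$ only keeps the weights of our examples inside $[-1,1]$.

### B. The Errors-in-Variables Floor

Run the algorithm of [1] with exact dictionaries, the state estimate $\hat x_t=z_t$ and a growing window without forgetting. Use an exact solver, no ridge term and a vanishing $\ell_1$ penalty. In the notation of that paper, $\rho_{\rm cl}=0$, $f_x=\sigma_v$ and $f_y=0$. Its Theorem VI.4 then gives
$$\limsup_{t\to\infty}\|\hat{\boldsymbol a}_t-\boldsymbol a\|_{L^2}\le\frac{c_e\sigma_v}{\sqrt\mu},\tag{2}$$
with excitation evaluated at the estimated states. We test (2) on networks for which the regression is as well conditioned as possible.

**Definition III.1 (Test ring).** A *test ring* is a network (1) with $\mathcal I_i=\{i-1\}$ modulo $p$, a common map $f_i=f$, and $g\equiv\boldsymbol e$, the last unit vector. It is *regular* if $f$ is smooth with bounded first and second derivatives and the states are bounded in $L^2$.

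Each edge of a test ring acts as a saturated link. Its regressor is known exactly, and $\mathbf G_i=1$. A regular ring satisfies the hypotheses of [1] with the node dictionary $[x^\top,f(x)^\top]^\top$ and a constant interaction dictionary. There $\mu=1$ and $c_e=\operatorname{Lip}(f)$, so the right side of (2) is at most $L\sigma_v$. Corollary V.3 treats nonconstant interactions.

### C. Problem Statement

An estimator is any function of $z_0,\ldots,z_T$, where $T\ge2$. It may use the whole *model*: the maps $f_i$ and $g$, the candidate sets, both noise laws, and the law of the initial state, which does not depend on $\boldsymbol a$. We seek the order of
$$\mathcal R_T\triangleq\sup_{\text{models}}\ \inf_{\hat{\boldsymbol a}}\ \sup_{\boldsymbol a}\ \|\hat{\boldsymbol a}-\boldsymbol a\|_{L^2},\tag{3}$$
where the models satisfy Assumption 1 with given $n,p,\sigma,L,B,\bar p$ and $\mu$.

## IV. Lipschitz Dynamics That Hide a Bit

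This section builds a system that can read one of its own bits at every step, while an observer of all its coordinates cannot.

### A. Secret Sharing on a Torus

Let $\alpha\triangleq10^{-7}$. Call $d$ *admissible* if $d=1$ or $d$ is a positive multiple of $125$, and put $m\triangleq\lfloor d/25\rfloor$.

**Lemma IV.1 (Sparse checks and a distant coset).** *For every admissible $d$ there are $\boldsymbol\Gamma\in\{0,1\}^{d\times m}$, with $\|\boldsymbol\Gamma\|\le25$, and $b\in\{\pm1\}^d$ such that:*

*(i) $\|\boldsymbol\Gamma^\top S\|_0\ge\|S\|_0$ for all $S\in\mathbb Z^d$ with $\|S\|_0\le\alpha d$;*

*(ii) the group $\mathcal H\triangleq\{e^{\imath\boldsymbol\Gamma\tau}:\tau\in\mathbb T^m\}\subset\mathbb C^d$ satisfies $\operatorname{dist}(\mathcal H,b\mathcal H)\ge\sqrt d/3$.*

*Proof.* See Appendix B.

The bit is the choice between $\mathcal H$ and $b\mathcal H$. Within a coset, the phases move according to
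$$\vartheta_t\triangleq\boldsymbol\Gamma(\tau_0+\cdots+\tau_t),\qquad\tau_t\in\mathbb T^m.\tag{4}$$
In the next lemma, $\mathcal A_t\subset\{1,\ldots,d\}$ lists the phases that leak at time $t$, and $\mathcal B_t\subset\{1,\ldots,m\}$ lists the refreshes that fail.

**Lemma IV.2 (Secrecy under refreshing).**

*(i) Let $\mathcal B_0=\emptyset$ and*
$$|\mathcal A_t|,\ |\mathcal B_t|\le\alpha d/2,\qquad0\le t\le T.\tag{5}$$
*Let the entries $\tau_{j,t}$ be fixed for $j\in\mathcal B_t$, and independent and uniform otherwise. Then the joint law of $(\vartheta_{i,t}+\phi_i)_{i\in\mathcal A_t,\,t\le T}$ is the same for every $\phi\in\mathbb T^d$.*

*(ii) Suppose that each set is formed by independent selections, with expected size at most $q_Td$, where*
$$q_T\triangleq\frac{\alpha}{2e}\,[16(T+1)]^{-2/(\alpha d)}.$$
*Then (5) holds with probability at least $7/8$.*

*Proof.* See Appendix B.

### B. Lipschitz Restoration

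Instead of correcting individual noise vectors, we restore a probability law that is concentrated near the two cosets. The map below is that of [17], run for a short time.

**Lemma IV.3 (Equivariant restoration).** *Let $\mathcal D$ be a compact convex set with nonempty interior. Let $\varphi$ be continuous with $\varphi-\frac K2\|\cdot\|^2$ concave, and let $P$ have density proportional to $e^{\varphi}1_{\mathcal D}$. If $0<K\sigma_0^2<1$, there is a map $\Phi$ from the ambient space into $\mathcal D$ such that:*

*(i) $\Phi$ is $(1-K\sigma_0^2)^{-1/2}$-Lipschitz;*

*(ii) $\Phi$ carries $P*\mathcal N(0,\sigma_0^2\mathbf I)$ to $P$;*

*(iii) $\Phi$ commutes with every orthogonal map that preserves $P$.*

*Proof.* See Appendix C.

### C. Hidden-Bit Sources

**Definition IV.1 (Source).** A *source* is a system $\xi_{t+1}=F(\xi_t)+w_t$ with a given initial law, measured with $\mathcal N(0,\sigma^2\mathbf I)$ noise, together with a $2$-Lipschitz readout $\psi$ satisfying $|\psi|\le\rho$. It *hides $\rho$ for $T$ steps* if two copies can be coupled so that, with probability at least $1/3$, their measurements coincide and
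$$\psi(\xi_t)=\rho,\qquad\psi(\xi'_t)=-\rho\qquad\text{for all }0\le t\le T.$$

**Proposition IV.4 (Isotropic source).** *For every $\epsilon\in(0,1/4]$ there are $c_1\in(0,1]$ and $r_0\ge1$ with the following property. Let $r\ge r_0$ and $\ell\triangleq1+\lceil\log_{1+\epsilon}r\rceil$. Let $d$ be admissible and $2\le T\le e^{\alpha d/12}$. Then some source of dimension $2d+\ell m$, with $(1+2\epsilon)$-Lipschitz $F$ and Gaussian process noise of covariance $(\sigma/r)^2\mathbf I$, hides $\rho=c_1\sigma\sqrt d/30$ for $T$ steps.*

**Proposition IV.5 (Singular source).** *Let $\epsilon\in(0,1/4]$, let $d$ be admissible, and let $T\ge2$. Some source of dimension $4d+m$, with $(1+2\epsilon)$-Lipschitz $F$, hides for $T$ steps a value $\rho$ with*
$$c\,\epsilon\,\sigma\sqrt d\,\min\{1,\sqrt{d/\log T}\}\le\rho\le\sigma\sqrt d,$$
*where $c>0$ is absolute. Its process noise is Gaussian, with covariance $\sigma^2$ times a coordinate projection.*

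*Proofs.* See Appendix D. In both cases $F$ is a nilpotent linear map plus a bounded map.

## V. Lower Bounds for Topology Estimation

Place a source in each node and add a multiple of its readout to the coordinate on which the edge acts. An absent edge with a positive readout then produces the same input as a present edge with a negative readout.

**Theorem V.1 (The floor persists under isotropic noise).** *For every $L>1$ there is $r_0\ge1$, and for every $r\ge r_0$ there is $c=c(L,r)>0$, such that the following holds. Let $p\ge2$, $0<\sigma\le n^{-1/2}$ and $2\le T\le e^{cn}$. Then there is a regular test ring, with $L$-Lipschitz $f$ and the Gaussian noises of (A2) with $\mathbf Q_i=(\sigma/r)^2\mathbf I_n$, on which every estimator satisfies*
$$\sup_{\boldsymbol a}\|\hat{\boldsymbol a}-\boldsymbol a\|_{L^2}\ge c\,\sigma_v .$$

**Theorem V.2 (Lower bound at every horizon).** *Let $L>1$, $n\ge5$, $p\ge2$, $0<\sigma\le n^{-1/2}$ and $T\ge2$. There is a regular test ring, with $L$-Lipschitz $f$ and the Gaussian noises of (A2) with singular $\mathbf Q_i$, on which every estimator satisfies*
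$$\sup_{\boldsymbol a}\|\hat{\boldsymbol a}-\boldsymbol a\|_{L^2}\ge c\,\min\{1,L-1\}^2\,\sigma_v\min\Bigl\{1,\sqrt{\frac{n}{\log T}}\Bigr\},$$
*where $c>0$ is absolute.*

*Proofs.* See Appendix E.

*Remark V.1 (Interpretation and scope).* (a) *Consequence for (2).* Fix $T$, $p$ and $\sigma_v\le\sqrt p$, and let $n$ grow. Theorem V.1 shows that, for $c_e>1$, no guarantee expressed only through $T$, $c_e$, $\mu$ and the noise traces can in general tend to zero as $T\to\infty$. This covers smoothing, instrumental variables and maximum likelihood. (b) *Worst-case nature.* The node maps are built for the given $n$, $\sigma$ and $T$, and their second derivatives, which do not enter (2), are not bounded uniformly. The theorems make no claim about scalar Kuramoto networks, and they do not exclude consistency for a fixed model.

A source can also act as a hidden coupling gain, which gives a lower bound with state-dependent regressors.

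**Corollary V.3 (Arbitrary interactions).** *Take any network (1), with interaction $g^0$ and weights $\boldsymbol a^0$. Append to each node an independent source $\xi_i$ that hides $\rho$ for $T$ steps. Replace $g^0$ by $(1+\epsilon\psi(\xi_i))g^0$, acting on the original coordinates, where $0<\epsilon\rho<1$. Then every estimator satisfies*
$$\|\hat{\boldsymbol a}-\boldsymbol a\|_{L^2}\ge\tfrac12\epsilon\rho\|\boldsymbol a^0\|$$
*for some $\boldsymbol a$ with rows $(1\pm\epsilon\rho)\boldsymbol a_i^0$.*

*Proof.* See Appendix E.

The theorem of [1] does not require Gaussian noise. In that generality there is an elementary obstruction, in the spirit of Reiersøl [21].

**Proposition V.4 (Only variances known).** *Let $L,\sigma>0$. Suppose that the initial law is unknown, and that each noise sequence is known only to be i.i.d. with mean zero and variance $\sigma^2$. There is a regular scalar test ring with $c_e=L$ and weights in $[0,2L\sigma/\pi]$ on which every estimator has worst-case error at least $c_e\sigma_v/\pi$, even from an infinite record.*

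*Proof.* See Appendix E.

## VI. Matching Upper Bounds

### A. Deconvolved Regression

We deconvolve the normal equations as in [7], [8], using a product of the kernels of [22]. Row $i$ involves only node $i$ and its candidates. Stack their states and measurements as $X_t,Z_t\in\mathbb R^N$, where $N\le(\bar p+1)n$, and regard $f_i$ and $\mathbf U_i$ as functions on $\mathbb R^N$. For a signed measure $\nu$ of total mass one, put
$$\tilde{\mathbf G}_i\triangleq\frac1T\sum_{t<T}\int\mathbf U_i(Z_t+y)^\top\mathbf U_i(Z_t+y)\,\nu(dy),$$
$$\tilde{\boldsymbol b}_i\triangleq\frac1T\sum_{t<T}\int\mathbf U_i(Z_t+y)^\top\bigl[z_{i,t+1}-f_i(Z_t+y)\bigr]\nu(dy).$$
Let $\hat{\boldsymbol a}_i$ be the least-norm minimizer of $\|\tilde{\boldsymbol b}_i-\tilde{\mathbf G}_i\boldsymbol c\|$ over $\boldsymbol c\in[-1,1]^{\mathcal I_i}$.

**Theorem VI.1 (Deconvolution bound).** *Under (A1) and (A2), there is a choice of $\nu$, depending only on $N$, $\sigma$ and $T$, such that for every $\mu>0$*
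$$\bigl\|(\hat{\boldsymbol a}_i-\boldsymbol a_i)\,1\{\mathbf G_i\succeq\mu\mathbf I\}\bigr\|_{L^2}\le\frac{C\sigma\sqrt n}{\mu}\min\Bigl\{1,\sqrt{\frac n{\log T}}\Bigr\}.$$
*The constant $C$ depends only on $L$, $B$ and $\bar p$.*

**Corollary VI.2 (Minimax rate).** *Fix $L>1$, $B\ge1$, $\bar p\ge1$ and $\mu\in(0,1]$. There are $c,C>0$, depending only on these, such that for all $n\ge5$, $p\ge2$, $T\ge2$ and $0<\sigma\le n^{-1/2}$,*
$$c\,\sigma_v\min\Bigl\{1,\sqrt{\frac n{\log T}}\Bigr\}\le\mathcal R_T\le C\,\sigma_v\min\Bigl\{1,\sqrt{\frac n{\log T}}\Bigr\}.$$

*Proofs.* See Appendix F.

For small $\eta$, the error $\eta\sigma_v$ therefore costs $\exp(\Theta(n/\eta^2))$ samples in this class. The exponent depends on the node dimension and not on the number of nodes. Theorem VI.1 also shows that the horizon in Theorem V.1 cannot be made superexponential in $n$.

### B. Contractive Nodes

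Theorems V.1 and V.2 fail for every $L<1$.

**Proposition VI.3 (No floor on contractive rings).** *On every test ring that satisfies (A2) and has $L$-Lipschitz $f$ with $L<1$, some estimator satisfies*
$$\sup_{\boldsymbol a}\|\hat{\boldsymbol a}-\boldsymbol a\|_{L^2}\le\frac{5\sigma_v}{(1-L)\sqrt T}.$$

*Proof.* See Appendix F.

## VII. Conclusion

For any Lipschitz bound above one, the errors-in-variables floor of [1] is a property of the estimation problem in the worst case. Under isotropic Gaussian noises with a sufficiently large fixed ratio, it can persist for a time exponential in the node dimension. Over the class of Assumption 1 with $n\ge5$, it can be lowered by the factor $\min\{1,\sqrt{n/\log T}\}$ and, up to constants, by no more.

Our constants are very small, and we have not studied the computational cost of the estimators. We leave open the case $L=1$, contractive networks with state-dependent regressors, and classes with a uniform curvature bound. For isotropic noise, small noise ratios and the exact rate beyond the exponential horizon also remain open.

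## Appendix A: Proofs of Lemmas II.1 and II.2

*Proof of Lemma II.1.* Couple two records whose indices differ in coordinate $i$. When the records coincide, so do the estimates, and the two squared errors in block $i$ sum to at least $2\delta_i^2$. Hence the risk in block $i$, averaged over $\omega$, is at least $\theta\delta_i^2$. Sum over $i$. ∎

*Proof of Lemma II.2.* (i) By its Fourier series, the density of $u$ modulo $2\pi$ is at least
$$\frac1{2\pi}\Bigl(1-2\sum_{k\ge1}e^{-k^2V/2}\Bigr)\ge\frac{1-4e^{-V/2}}{2\pi}.$$

(ii) For every $\vartheta$, the density at $z$ is at least $(2\pi\sigma^2)^{-1}e^{-(|z|+A)^2/(2\sigma^2)}$. This function has mass $J(A/\sigma)$, where $J(s)\triangleq\int_0^\infty te^{-(t+s)^2/2}dt$. We have $J(0)=1$, and integration by parts gives $J'(s)=-\int_0^\infty e^{-(t+s)^2/2}dt\ge-2$. The mass is therefore at least $1-q$. ∎

## Appendix B: Proofs of Lemmas IV.1 and IV.2

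*Proof of Lemma IV.1.* If $d=1$, then $m=0$ and $\mathcal H=\{1\}$, and $b=-1$ works. Let $d$ be a multiple of $125$.

*Step 1 (expansion).* Draw five independent uniform partitions of $\{1,\ldots,d\}$ into blocks of size $125$. Let the columns of $\boldsymbol\Gamma$ be the indicators of the $m$ blocks. The row sums are $5$ and the column sums are $125$, so $\|\boldsymbol\Gamma\|\le25$.

Fix a set of size $s\le\alpha d$ and reveal its $5s$ block assignments one at a time. Each falls into a block already hit with conditional probability at most $125s/d$. Hitting fewer than $3s$ blocks requires at least $2s$ such repeats. The probability that this happens for some set is at most
$$\sum_{1\le s\le\alpha d}\Bigl(\frac{ed}{s}\Bigr)^s2^{5s}\Bigl(\frac{125s}{d}\Bigr)^{2s}\le\sum_{s\ge1}(32e\cdot125^2\alpha)^s<1.$$
Fix partitions for which it never happens. A set of size $s\le\alpha d$ then meets at least $2\cdot3s-5s=s$ blocks in exactly one element. If the set is the support of $S$, each such block gives a nonzero entry of $\boldsymbol\Gamma^\top S$. This proves (i).

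*Step 2 (distant coset).* Round each entry of $\tau$ to a multiple of $2\pi/20$. This changes each entry of $\boldsymbol\Gamma\tau$ by at most $\pi/4$.

Fix a grid point $\tau$ and draw $b$ uniformly. Independently over $i$, the angle between $b_i$ and $e^{\imath(\boldsymbol\Gamma\tau)_i}$ is at least $\pi/2$ with probability at least $1/2$. By Hoeffding's inequality, fewer than $d/4$ coordinates have this property with probability at most $e^{-d/8}$.

There are $20^{d/25}<e^{d/8}$ grid points. Hence some $b$ differs from every element of $\mathcal H$ by an angle of at least $\pi/4$ in at least $d/4$ coordinates. Since $\mathcal H$ is a group acting by isometries,
$$\operatorname{dist}(\mathcal H,b\mathcal H)=\operatorname{dist}(\mathcal H,b)\ge\sqrt d\,\sin(\pi/8)>\sqrt d/3.\qquad∎$$

*Proof of Lemma IV.2.* (i) We compare Fourier coefficients. Let $k_t\in\mathbb Z^d$ be supported on $\mathcal A_t$, and put $S_t\triangleq k_t+\cdots+k_T$. Then
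$$\sum_tk_t^\top(\vartheta_t+\phi)=S_0^\top\phi+\sum_t(\boldsymbol\Gamma^\top S_t)^\top\tau_t .$$
The corresponding coefficient vanishes for every $\phi$ unless each $\boldsymbol\Gamma^\top S_t$ is supported on $\mathcal B_t$.

In that case, argue backward from $S_{T+1}=0$. If $\|S_{t+1}\|_0\le\alpha d/2$, then $\|S_t\|_0\le\alpha d$ by (5). Lemma IV.1(i) gives
$$\|S_t\|_0\le\|\boldsymbol\Gamma^\top S_t\|_0\le|\mathcal B_t|\le\alpha d/2.$$
At $t=0$ this yields $S_0=0$, because $\mathcal B_0=\emptyset$. Thus no coefficient depends on $\phi$.

(ii) Let $k\triangleq\lfloor\alpha d/2\rfloor+1$. A given set has at least $k$ elements with probability at most
$$\frac{(q_Td)^k}{k!}\le\Bigl(\frac{2eq_T}{\alpha}\Bigr)^k\le\frac1{16(T+1)}.$$
There are at most $2(T+1)$ sets. ∎

## Appendix C: Proof of Lemma IV.3

Let $p_s$ be the density of $P*\mathcal N(0,s\mathbf I)$, for $0<s\le\sigma_0^2$. Differentiation under the integral gives
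$$\nabla^2\log p_s(x)=s^{-2}\boldsymbol\Sigma_s(x)-s^{-1}\mathbf I,$$
where $\boldsymbol\Sigma_s(x)$ is the covariance of the density proportional to $e^{\varphi(y)-\|x-y\|^2/(2s)}1_{\mathcal D}(y)$. The Brascamp–Lieb inequality with $\kappa=1/s-K$ yields
$$-\frac1s\mathbf I\preceq\nabla^2\log p_s\preceq\frac K{1-Ks}\mathbf I.\tag{6}$$

The equation $\dot X_s=-\frac12\nabla\log p_s(X_s)$ therefore has a unique global flow on every interval $[s_1,\sigma_0^2]$ with $s_1>0$. The heat equation $\partial_sp_s=\frac12\operatorname{div}(p_s\nabla\log p_s)$ is its continuity equation. Hence the backward flow map $\Phi_{s_1}:X_{\sigma_0^2}\mapsto X_{s_1}$ carries $p_{\sigma_0^2}$ to $p_{s_1}$. By uniqueness, it commutes with the orthogonal symmetries of $P$.

For two solutions, (6) gives
$$-\frac d{ds}\|X_s-X_s'\|^2\le\frac K{1-Ks}\|X_s-X'_s\|^2 .$$
Integration shows that $\Phi_{s_1}$ is $(1-K\sigma_0^2)^{-1/2}$-Lipschitz.

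Some ball carries more than half the mass of every $p_s$, so each $\Phi_{s_1}$ maps a point of this ball into the ball. By the Arzelà–Ascoli theorem, the maps converge locally uniformly along a sequence $s_1\to0$. The limit $\Phi$ satisfies (i)–(iii). It is continuous and $p_{\sigma_0^2}$ is positive, so its range lies in $\mathcal D$. ∎

## Appendix D: Proofs of Propositions IV.4 and IV.5

Take $\boldsymbol\Gamma$ and $b$ from Lemma IV.1. For an amplitude $h>0$, define
$$\Omega\triangleq\frac{\epsilon}{25h},\qquad\rho\triangleq\frac{h\sqrt d}{30},\qquad\mathcal D\triangleq\{y\in\mathbb C^d:\max_i|y_i|\le h\}.$$
The sets $h\mathcal H$ and $hb\mathcal H$ are at least $10\rho$ apart. With $\chi(s)\triangleq\min\{\rho,(3\rho-s)_+\}$, put
$$\psi_0(y)\triangleq\chi\bigl(\operatorname{dist}(y,h\mathcal H)\bigr)-\chi\bigl(\operatorname{dist}(y,hb\mathcal H)\bigr).$$
The two terms have disjoint supports, so $\psi_0$ is $1$-Lipschitz. It equals $\rho$ within distance $2\rho$ of $h\mathcal H$, and $-\rho$ within distance $2\rho$ of $hb\mathcal H$.

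*Proof of Proposition IV.4.*

*Step 1 (constants).* Since $16(T+1)\le T^6\le e^{\alpha d/2}$, we have $q_T\ge q_0\triangleq\alpha/(2e^2)$. Put $h\triangleq c_1\sigma$, where $c_1=c_1(\epsilon)$ is small enough that
$$4h/\sigma\le q_0,\qquad4e^{-\epsilon\sigma^2\Omega^2/2}\le q_0.\tag{7}$$
Put $\sigma_0\triangleq\sigma/r$, $K\triangleq\epsilon/\sigma_0^2$ and $\lambda\triangleq1+\epsilon$.

*Step 2 (a law with two wells).* Let $\mathcal W$ be the open $\rho$-neighbourhood of $h\mathcal H\cup hb\mathcal H$, and let $\varphi(y)\triangleq\frac K2\operatorname{dist}(y,\mathcal W^c)^2$. The function $\varphi-\frac K2\|\cdot\|^2$ is an infimum of affine functions, hence concave.

Lemma IV.3 gives a law $P$ and a map $\Phi$ into $\mathcal D$ with Lipschitz constant $(1-\epsilon)^{-1/2}\le\lambda$. The group $\mathcal H\cup b\mathcal H$ preserves $P$ and commutes with $\Phi$. The map $b\Phi$ has the same properties. Replacing $\Phi$ by $b\Phi$ if necessary, we may assume
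$$\operatorname{dist}(\Phi(h\mathbf 1),hb\mathcal H)\ge5\rho.\tag{8}$$

The set $\frac{119}{120}h\mathbf 1+\frac1{120}\mathcal D$ lies in $\mathcal D$ and within $\rho/2$ of $h\mathbf 1$. On it $\varphi\ge K\rho^2/8$, while $\varphi=0$ outside $\mathcal W$. Comparing volumes gives the first bound below. The second, for $\tilde w\sim\mathcal N(0,\sigma_0^2\mathbf I_{2d})$, is Chernoff's bound:
$$P(\mathcal W^c)\le120^{2d}e^{-\epsilon\rho^2/(8\sigma_0^2)},\qquad\mathbb P(\|\tilde w\|>\rho)\le2^de^{-\rho^2/(4\sigma_0^2)}.$$
Since $\rho^2/\sigma_0^2=c_1^2r^2d/900$, both are at most $e^{-d}$ for $r\ge r_0(\epsilon)$.

*Step 3 (the bit survives).* Let $\zeta_0\sim P$ and $\zeta_{t+1}=\Phi(\zeta_t+\tilde w_t)$, with independent copies $\tilde w_t$ of $\tilde w$. Every $\zeta_t$ has law $P$. With probability at least $1-2(T+1)e^{-d}\ge7/8$, we have $\zeta_t\in\mathcal W$ and $\|\tilde w_t\|\le\rho$ for all $t\le T$. Let $\mathcal E$ be the part of this event on which $\zeta_0$ is within $\rho$ of $h\mathcal H$. Symmetry under $b$ gives $\mathbb P(\mathcal E)\ge7/16$.

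On $\mathcal E$, suppose that $\|\zeta_t-h\gamma\|<\rho$ for some $\gamma\in\mathcal H$. Then $\|\zeta_{t+1}-\gamma\Phi(h\mathbf 1)\|<4\rho$. By (8), $\zeta_{t+1}$ is farther than $\rho$ from $hb\mathcal H$, so it is within $\rho$ of $h\mathcal H$. By induction, on $\mathcal E$,
$$\operatorname{dist}(\zeta_t+\tilde w_t,h\mathcal H)<2\rho,\qquad0\le t\le T.\tag{9}$$

*Step 4 (the source).* For $\xi=(u^1,\ldots,u^\ell,y)\in(\mathbb R^m)^\ell\times\mathbb C^d$, define
$$F(\xi)\triangleq\bigl(0,\lambda u^1,\ldots,\lambda u^{\ell-1},\ e^{\imath\Omega\boldsymbol\Gamma u^\ell}\Phi(y)\bigr),\qquad\psi(\xi)\triangleq\psi_0(y).$$
The registers $u^1,\ldots,u^\ell$ amplify the process noise to the sensor level. Since $\Phi(y)\in\mathcal D$, the last component changes by at most $\lambda\|\Delta y\|+\epsilon\|\Delta u^\ell\|$. Thus $F$ is $(1+2\epsilon)$-Lipschitz. Start the registers in their stationary law, and independently take $y_0\sim P*\mathcal N(0,\sigma_0^2\mathbf I)$.

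In (4), let $\tau_0$ be uniform and $\tau_t\triangleq\Omega u^\ell_{t-1}$ for $t\ge1$. Take $\tau_0$, the registers and the chain of Step 3 independent. For either $\beta\in\{0,1\}$, the process
$$y_t^\beta\triangleq b^\beta e^{\imath\vartheta_t}(\zeta_t+\tilde w_t)\tag{10}$$
together with the registers is a copy of the source. Indeed, equivariance gives the recursion with noise $b^\beta e^{\imath\vartheta_{t+1}}\tilde w_{t+1}$. Given $\tau_0$ and the registers, these noises and $y_0^\beta$ have the required product law, by invariance. On $\mathcal E$, (9) gives $\psi_0(y^\beta_t)=(-1)^\beta\rho$.

*Step 5 (most refreshes are hidden).* Each entry $u^\ell_{j,t}$ is the end of its own diagonal $(u^{\ell-k}_{j,t-k})_{0\le k<\ell}$, and distinct diagonals are independent. Given all register measurements, these entries are therefore independent Gaussians.

To bound their variances from below, also reveal every process noise on a diagonal except the first. Before the measurements, the end then has variance $\lambda^{2(\ell-1)}\sigma_0^2\ge\sigma^2$. The measurement $k$ steps earlier contributes precision $\lambda^{-2k}/\sigma^2$. The total precision is at most
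$$\frac1{\sigma^2}\Bigl(1+\sum_{k\ge0}\lambda^{-2k}\Bigr)\le\frac1{\sigma^2}\Bigl(2+\frac1{2\epsilon}\Bigr)\le\frac1{\epsilon\sigma^2}.$$
So the variances given the register measurements alone are at least $\epsilon\sigma^2$. By (7) and Lemma II.2(i), for $t\ge1$ we may place each $j$ in $\mathcal B_t$ independently with probability $q_0$, and draw $\tau_{j,t}$ uniformly when $j\notin\mathcal B_t$.

*Step 6 (most phases are hidden).* Condition also on a path of the chain in $\mathcal E$. The amplitudes in (10) are now fixed and do not depend on $\beta$. Generate each measurement of $y^\beta_{i,t}$ by Lemma II.2(ii), and place $i$ in $\mathcal A_t$ when the phase-dependent component is selected. These selections are independent of one another and of the phases. Their expected number at time $t$ is at most
$$2\sqrt d\,\|\zeta_t+\tilde w_t\|/\sigma\le4hd/\sigma\le q_0d.$$
Hence (5) holds with conditional probability at least $7/8$.

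Condition on such sets and on the entries $\tau_{j,t}$ with $j\in\mathcal B_t$. The measurements of $y^\beta$ are produced from $(\vartheta_{i,t}+\beta\arg b_i)_{i\in\mathcal A_t,\,t\le T}$ by a kernel that does not depend on $\beta$. By Lemma IV.2(i), their conditional laws agree, so we can couple them to coincide. The coupling succeeds with probability at least $\frac7{16}\cdot\frac78>\frac13$. ∎

*Proof of Proposition IV.5.* No restoration is needed here, and each phase receives an additional one-time mask. Choose $h$ so that $\Omega^2\sigma^2=6\log(4/q_T)$. This number lies between $1$ and $C(1+d^{-1}\log T)$ for an absolute $C$. Since $\rho=\epsilon\sqrt d/(750\Omega)$, the stated bounds on $\rho$ follow.

Let $\Pi$ be the projection onto $\mathcal D$. For $\xi=(u,u',s,y)\in\mathbb R^m\times\mathbb R^d\times\mathbb R^d\times\mathbb C^d$, define
$$F(\xi)\triangleq\bigl(0,0,u',\ e^{\imath\Omega(\boldsymbol\Gamma u+u'-s)}\Pi(y)\bigr),\qquad\psi(\xi)\triangleq\psi_0\bigl(e^{-\imath\Omega s}\Pi(y)\bigr).$$
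The last component of $F$ changes by at most $\|\Delta y\|+h\Omega\sqrt{627}\,\|\Delta\xi\|$. Thus $F$ is $(1+2\epsilon)$-Lipschitz, and $\psi$ has Lipschitz constant at most $1+h\Omega\le2$. The process noise has variance $\sigma^2$ on the coordinates of $(u,u')$ and vanishes elsewhere.

Let $u_0,u'_0,s_0$ have independent $\mathcal N(0,\sigma^2)$ entries. Independently take a uniform $\tau_0$ and a fair bit $\beta$, and put $\tau_t\triangleq\Omega u_{t-1}$ for $t\ge1$. Define $y_0$ by the formula
$$y_t=hb^\beta e^{\imath(\vartheta_t+\Omega s_t)}.$$
By induction the formula holds for all $t$, and so $\psi(\xi_t)=(-1)^\beta\rho$.

Give two copies opposite bits. With probability $1/2$ the first has $\beta=0$. Given the measurements of $(u,u',s)$, the entries $u_{j,t}$ and $s_{i,t}$ are independent Gaussians with variance at least $\sigma^2/3$, because each is measured at most twice. Apply Lemma II.2(i), with $q=q_T$, to $\tau_{j,t}$ for $t\ge1$ and to $\Omega s_{i,t}$. Let $\mathcal B_t$ and $\mathcal A_t$ list the respective entries not drawn from the uniform component.

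Condition on these sets and on the listed entries. For $i\notin\mathcal A_t$, the phases of $y_{i,t}$ are independent, uniform and independent of $(\vartheta,\beta)$. The remaining $y_{i,t}$ are determined by $\vartheta_{i,t}+\beta\arg b_i$. Lemma IV.2 therefore gives a coupling that succeeds with probability at least $\frac12\cdot\frac78>\frac13$. ∎

## Appendix E: Proofs of Theorems V.1 and V.2, Corollary V.3 and Proposition V.4

*Proof of Theorems V.1 and V.2.* Put $\epsilon\triangleq\min\{1,L-1\}/4$.

*Step 1 (embedding).* Take a source from Section IV of dimension at most $n-1$. Let the node state consist of $\xi$, unused coordinates, and a last coordinate. Define $f(x)\triangleq(F(\xi),0,\epsilon\psi(\xi))$, which has Lipschitz constant at most $1+4\epsilon\le L$. Nodes start independently, with the added coordinates at zero. These coordinates have process variance $(\sigma/r)^2$ in Theorem V.1 and zero in Theorem V.2.

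Put $\delta\triangleq\epsilon\rho\le1/4$ and let each weight be $0$ or $2\delta$. Consider two weight vectors that differ only at node $i$. Couple the sources of that node as in Definition IV.1, with the positive readout assigned to weight $0$, and share all other randomness. When the coupling succeeds, the last coordinate of node $i$ receives $\delta$ plus the same noise in both networks. The records then coincide.

*Step 2 (smoothing).* Convolve $f$ with a symmetric smooth probability density supported in a ball of radius $\varepsilon'$. The result is $L$-Lipschitz with bounded second derivatives. It is still a nilpotent linear map plus a bounded map, so the ring is regular.

With the same process noise, the states up to time $T$ move by at most $\varepsilon'TL^T$. The sensor noise is a nondegenerate Gaussian, so the law of each record changes by an arbitrarily small amount in total variation. For small $\varepsilon'$, Lemma II.1 applies with $\theta=1/4$ and gives
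$$\sup_{\boldsymbol a}\|\hat{\boldsymbol a}-\boldsymbol a\|_{L^2}\ge\tfrac12\epsilon\rho\sqrt p.\tag{11}$$

*Step 3 (dimensions).* For Theorem V.1, take the largest multiple $d$ of $125$ with $(2+\ell/25)d\le n-1$. If $c(L,r)$ is small, then $2\le T\le e^{cn}$ forces $n$ to be large. Hence $d\ge n/(4+\ell)$ and $T\le e^{\alpha d/12}$. Proposition IV.4 and (11) give the claim, after decreasing $c$ if necessary.

For Theorem V.2, take the largest admissible $d$ with $4d+m\le n-1$. Then $d\ge n/505$, and Proposition IV.5 and (11) give the claim. ∎

*Proof of Corollary V.3.* Compare the factors $1-\epsilon\rho$ and $1+\epsilon\rho$ in row $i$. Couple the sources of node $i$ so that their readouts are $\rho$ and $-\rho$, respectively, and share all other randomness. On success, both networks multiply the original coupling term of node $i$ by $1-\epsilon^2\rho^2$, and their records coincide. Apply Lemma II.1 with $\theta=1/3$ and $\delta_i=\epsilon\rho\|\boldsymbol a_i^0\|$. ∎

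*Proof of Proposition V.4.* Put $\delta\triangleq L\sigma/\pi$ and $f(x)\triangleq\delta(\cos(\pi x/\sigma)-1)$. Let $P_{\rm even}$ give mass $3/4$ to $0$ and $1/8$ to each of $\pm2\sigma$. Let $P_{\rm odd}$ be uniform on $\{\pm\sigma\}$. Both laws have mean zero and variance $\sigma^2$.

At a node with weight $0$, draw the initial state and the process noise from $P_{\rm even}$, and the sensor noise from $P_{\rm odd}$. At a node with weight $2\delta$, exchange the two laws. In both cases $x_{i,t+1}=w_{i,t}$, so the measurements are i.i.d. with law $P_{\rm even}*P_{\rm odd}$. Lemma II.1 with $\theta=1$ gives the error $\delta\sqrt p=L\sigma_v/\pi$. ∎

## Appendix F: Proofs of Theorem VI.1, Corollary VI.2 and Proposition VI.3

*Proof of Theorem VI.1.* We omit the row index where possible. Constants $C$ depend only on $L$, $B$ and $\bar p$.

*Step 1 (basic inequality).* Optimality gives $\|\tilde{\mathbf G}(\hat{\boldsymbol a}-\boldsymbol a)\|\le2\|\tilde{\boldsymbol b}-\tilde{\mathbf G}\boldsymbol a\|$. On the event $\mathbf G\succeq\mu\mathbf I$, therefore,
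$$\mu\|\hat{\boldsymbol a}-\boldsymbol a\|\le2\|\tilde{\boldsymbol b}-\tilde{\mathbf G}\boldsymbol a\|+2\sqrt{\bar p}\,\|\tilde{\mathbf G}-\mathbf G\|_{\rm F}.\tag{12}$$

*Step 2 (bias and variance).* Suppose that $\bar\nu\triangleq\nu*\mathcal N(0,\sigma^2\mathbf I_N)$ is a probability measure. Put $\mathfrak f\triangleq f_i+\mathbf U\boldsymbol a$. The two differences on the right of (12) are the time averages of
$$\int\mathbf U(Z_t+y)^\top\bigl[\mathfrak f(X_t)-\mathfrak f(Z_t+y)+w_{i,t}+v_{i,t+1}\bigr]\nu(dy)$$
and
$$\int\bigl[(\mathbf U^\top\mathbf U)(Z_t+y)-(\mathbf U^\top\mathbf U)(X_t)\bigr]\nu(dy).$$
Let $\Xi_t$ denote either term, viewed as a vector. Let $\mathcal F_t$ be generated by the initial state and the noises with time index below $t$.

Conditioning on $\mathcal F_t$ removes $w_{i,t}+v_{i,t+1}$ and replaces $Z_t+y$ by $X_t+y'$, with $y'\sim\bar\nu$. Since $\mathbf U$ is bounded and $\mathfrak f$ and $\mathbf U^\top\mathbf U$ are Lipschitz,
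$$\|\mathbb E[\Xi_t\mid\mathcal F_t]\|\le C\!\int\!\|y\|\,d\bar\nu,\qquad\|\Xi_t\|_{L^2}\le C\!\int(\sigma\sqrt N+\|y\|)\,d|\nu|.$$
Each $\Xi_t$ is $\mathcal F_{t+2}$-measurable. The conditionally centered terms with even $t$ are thus orthogonal, and so are those with odd $t$. The right side of (12) has $L^2$ norm at most
$$C\int\|y\|\,d\bar\nu+\frac C{\sqrt T}\int(\sigma\sqrt N+\|y\|)\,d|\nu|.\tag{13}$$

*Step 3 (the kernel).* Fix an even probability density $\kappa$ whose Fourier transform $\hat\kappa$ is smooth and supported in $[-1,1]$. For $0<\eta\le1$, let $\kappa_\eta$ have Fourier transform $\hat\kappa(\eta\omega)e^{\omega^2/2}$. Then $\kappa_\eta*\mathcal N(0,1)$ has density $\eta^{-1}\kappa(\cdot/\eta)$. Fourier inversion gives
$$\int(1+y^2)|\kappa_\eta(y)|\,dy\le\frac12\int\bigl|(1-\partial_\omega^2)^2\hat\kappa_\eta\bigr|\,d\omega\le e^{C_1/\eta^2}$$
for an absolute $C_1\ge1$.

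Let $\nu$ be the product of $N$ copies of $\sigma^{-1}\kappa_\eta(y/\sigma)\,dy$. By the Cauchy–Schwarz inequality, (13) is at most
$$C\sigma\sqrt N\bigl(\eta+T^{-1/2}e^{C_1N/\eta^2}\bigr).$$
If $\log T\ge4C_1N$, take $\eta^2=4C_1N/\log T$. The second term is then $T^{-1/4}\le C\eta$. Otherwise take $\nu$ to be the point mass at zero, for which (13) is at most $C\sigma\sqrt N$. Since $n\le N\le(\bar p+1)n$, both cases give the claim. ∎

*Proof of Corollary VI.2.* Under (A3), square the bound of Theorem VI.1 and sum over the $p$ rows. The lower bound is Theorem V.2, whose rings satisfy Assumption 1. ∎

*Proof of Proposition VI.3.* Consider one node, with weight $a$. Let $M(c,x)$ be the mean of $T^{-1}\sum_{t=1}^T\boldsymbol e^\top x_t$ when the weight is $c$ and the initial state is $x$. Contraction makes $M$ continuous in $c$ and $[(1-L)T]^{-1}$-Lipschitz in $x$.

Run the weights $c+\theta$ and $c$, with $\theta>0$, from the same state and with the same noise. Their difference satisfies $\Delta_0=0$ and $\|\Delta_{t+1}-\theta\boldsymbol e\|\le\|\Delta_t\|$. Squaring gives
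$$2\theta\,\boldsymbol e^\top\Delta_{t+1}\ge\theta^2+\|\Delta_{t+1}\|^2-\|\Delta_t\|^2 .$$
Summing over $t$ yields $M(c+\theta,x)-M(c,x)\ge\theta/2$.

Put $\bar z\triangleq T^{-1}\sum_{t=1}^T\boldsymbol e^\top z_t$. The equation $M(\hat a,z_0)=\bar z$ has a unique real solution, and $|\hat a-a|\le2|\bar z-M(a,z_0)|$. The time average of $\boldsymbol e^\top x_t$ is $[(1-L)\sqrt T]^{-1}$-Lipschitz in the stacked process noise. The Gaussian Poincaré inequality, applied given $x_0$, therefore gives
$$\|\hat a-a\|_{L^2}\le\frac2{1-L}\Bigl(\frac{\sqrt2\,\sigma}{\sqrt T}+\frac{\sigma\sqrt n}{T}\Bigr)\le\frac{5\sigma\sqrt n}{(1-L)\sqrt T}.$$
Square and sum over the nodes. ∎

## References

[1] C. Peng, Q. Zhu, X. Shen, and Y. Zhu, "Joint state and topology estimation of nonlinear networks via Koopman lifting," arXiv:2606.17797, 2026. Also titled "Online joint state and topology estimation for nonlinear networks with closed-loop error guarantees."

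[2] C. Peng, H. Tang, X. Yang, and X. Shen, "Diffusion-score-based joint topology identification and generative particle filtering," arXiv:2611.24309, 2026.

[3] T. Söderström, "Errors-in-variables methods in system identification," *Automatica*, vol. 43, 2007.

[4] N. Musavi, Z. Guo, G. E. Dullerud, and Y. Li, "Finite sample identification of analytic nonlinear systems," arXiv:2608.29908, 2026.

[5] G. Dalle and Y. De Castro, "Minimax estimation of partially-observed vector autoregressions," arXiv:2106.09327, 2021.

[6] R. Douc, E. Moulines, J. Olsson, and R. van Handel, "Consistency of the maximum likelihood estimator for general hidden Markov models," *Ann. Statist.*, vol. 39, 2011.

[7] C. Butucea and M.-L. Taupin, "New M-estimators in semi-parametric regression with errors in variables," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 44, 2008.

[8] J. Dedecker, A. Samson, and M.-L. Taupin, "Estimation in autoregressive model with measurement error," *ESAIM Probab. Statist.*, vol. 18, 2014.

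[9] J. Fan and Y. K. Truong, "Nonparametric regression with errors in variables," *Ann. Statist.*, vol. 21, 1993.

[10] Z. Mhammedi et al., "Learning the linear quadratic regulator from nonlinear observations," in *Proc. NeurIPS*, 2020.

[11] A. Tsiamis and G. J. Pappas, "Linear systems can be hard to learn," in *Proc. IEEE CDC*, 2021.

[12] L. H. Ozarow and A. D. Wyner, "Wire-tap channel II," *AT&T Bell Lab. Tech. J.*, vol. 63, 1984.

[13] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[14] Y. Ishai, A. Sahai, and D. Wagner, "Private circuits: Securing hardware against probing attacks," in *Proc. CRYPTO*, 2003.

[15] A. Duc, S. Dziembowski, and S. Faust, "Unifying leakage models: From probing attacks to noisy leakage," in *Proc. EUROCRYPT*, 2014.

[16] M. Andrychowicz, S. Dziembowski, and S. Faust, "Circuit compilers with $O(1/\log n)$ leakage rate," in *Proc. EUROCRYPT*, 2016.

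[17] Y.-H. Kim and E. Milman, "A generalization of Caffarelli's contraction theorem via (reverse) heat flow," *Math. Ann.*, vol. 354, 2012.

[18] D. Mikulincer and Y. Shenfeld, "On the Lipschitz properties of transportation along heat flows," in *Geometric Aspects of Functional Analysis*, Springer, 2023.

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[21] O. Reiersøl, "Identifiability of a linear relation between variables which are subject to error," *Econometrica*, vol. 18, 1950.

[22] L. A. Stefanski and R. J. Carroll, "Deconvoluting kernel density estimators," *Statistics*, vol. 21, 1990.
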